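# Score Error Accumulation in Diffusion Models without Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2026) bound the Wasserstein error that an inexact score causes in a diffusion sampler, for Gaussian mixtures and also for Gaussian and general data. We show that these bounds are false as printed, so no proof at full strength exists. We then prove corrected versions of all three by one short argument that never differentiates the score. We measure the score error along the exact-score sampler, as the original proofs implicitly do. The Gaussian bound then holds unchanged. The mixture bound holds in its original form with a constant independent of the dimension and the number of steps, although that constant cannot be absolute. The general bound holds with smaller gains and one additional term, which cannot be dropped. The results cover both variance-preserving (VP) and variance-exploding (VE) samplers.

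## 1. Introduction

A diffusion sampler calls a learned score at every step, and later steps can amplify or damp each error. He et al. (2026) describe this effect by stepwise bounds on the Wasserstein distance between the learned sampler and an *oracle* sampler that uses the true score. Their headline result is a bound for Gaussian mixtures (their Theorem 3.7), accompanied by Gaussian and general versions (their Theorems 3.5 and 3.12). Their proofs average Hessians between coupled trajectories, expand products of random matrices, and estimate expected Hessian norms.

When the update maps are globally Lipschitz, a scalar recursion is enough; see Beyler and Bach (2025) or Koike (2026, Lemma 4.7). This standard argument handles Gaussian data, and we claim no novelty there. Mixture scores, however, need not be globally Lipschitz. The closest result we know beyond that setting is due to Strasman et al. (2026). They control $W_2^2$ through weighted total variation and Harris theory, assuming a dissipative data score with polynomially growing Jacobian. On the negative side, Zhou (2026) shows that accuracy under the forward marginals need not control a discretized sampler.

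We use a condition weaker than Lipschitz continuity: each update is Lipschitz *up to a defect that depends only on the oracle state*. The scalar recursion then bounds how far mass can move, and relative entropy bounds how much mass must move.

Our contributions are the following:

- We prove one accumulation lemma (Lemma 3.3) that replaces the pathwise Hessians, the matrix-product expansion and the Hessian expectation lemmas.
- We verify its hypothesis in a few lines for Gaussians, for mixtures with arbitrary covariances, and for arbitrary data with no moment assumption.
- We give one-dimensional counterexamples showing why the printed statements must change.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|Z\|_2,\|Z\|_4$ for the $L^2$ and $L^4$ norms of $|Z|$.

**Forward Process.** For $X_0\sim p_0$ on $\mathbb R^d$ and an independent standard Gaussian $Z$, let $p_t$ be the law of $c(t)X_0+\sigma(t)Z$. Here $(c,\sigma^2)=(e^{-t},1-e^{-2t})$ for VP and $(c,\sigma^2)=(1,2t)$ for VE.

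**Sampling Methods.** Take reverse steps $h_0,\dots,h_{K-1}>0$ with sum $T$, and evaluation times $\tau_k\in[0,T]$. Write $\sigma_k=\sigma(\tau_k)$ and $s_k=\nabla\log p_{\tau_k}$, and let $s_k+e_k$ be the learned score. With $F_k(x)=\alpha_kx+\beta_ks_k(x)$, the oracle and learned samplers are

$$
x_{k+1}=F_k(x_k)+\nu_kz_k,\qquad y_{k+1}=F_k(y_k)+\beta_ke_k(y_k)+\nu_kz_k .
$$

They share the starting point $x_0=y_0$ and the independent noises $z_k\sim\mathcal N(0,I)$. The coefficients are:

| | $\alpha_k$ | $\beta_k$ | $\nu_k^2$ | Law of $x_0$ |
|---|---|---|---|---|
| VP | $e^{h_k}$ | $2(e^{h_k}-1)$ | $e^{2h_k}-1$ | $\mathcal N(0,I)$ |
| VE | $1$ | $2h_k$ | $2h_k$ | $\mathcal N(0,2TI)$ |

In both cases $\alpha_k\ge1$ and $2h_k\le\beta_k\le\nu_k^2$. The quantity to bound is

$$
W:=W_2\big(\mathcal L(x_K),\mathcal L(y_K)\big).
$$

The *usual grid* is $\tau_k=T-\sum_{j<k}h_j$. The grid printed by He et al. is $\tau_k=T-\sum_{j\le k}h_j$. Our upper bounds do not depend on this convention.

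**The Original Bounds.** He et al. assume that $e_k$ is $L_k$-Lipschitz and that $\|e_k\|_{L^2(p_{\tau_k})}\le\varepsilon_k$, with both profiles non-increasing in forward time. For matrices $H=(H_j)$ they set

$$
g_i(H)=\beta_i\prod_{j>i}\big(\|\alpha_jI+\beta_jH_j\|_{\rm op}+\beta_jL_j\big).
$$

Their Theorems 3.5, 3.7 and 3.12 assert, respectively,

$$
W^2\le K\sum_i g_i(H)^2\varepsilon_i^2,\qquad H_j=-\Sigma(\tau_j)^{-1}, \tag{H1}
$$

$$
W^2\le\min_{\bar H}\sum_i g_i(\bar H)^2\varepsilon_i^2+C(d+2)S_0\sum_{i<j}\beta_i\beta_j\Lambda_j, \tag{H2}
$$

$$
W^2\le K\sum_i g_i(H)^2\varepsilon_i^2,\qquad H_j=d\,\sigma_j^{-2}I. \tag{H3}
$$

In (H1), $p_t$ is Gaussian with covariance $\Sigma(t)$.

In (H2), $p_t=\sum_m\pi_m\mathcal N(\mu_m(t),\Sigma_m(t))$, $S_0=\max_i\varepsilon_i$, $\Lambda_j=\max_m\|\Sigma_m(\tau_j)^{-1}\|_{\rm op}$, and $C$ is an absolute constant. The minimum is over two surrogates: the $\pi$-average of the component Hessians, and the Hessian of the dominant component. Throughout, the covariances are assumed invertible at the times $\tau_k$, which is automatic for $\tau_k>0$.

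In (H3), $p_0$ is arbitrary. The printed sum omits $i=0$; including it only weakens the claim. On the printed grid $\sigma_{K-1}=0$, so all gains in (H3) but the last are infinite. We therefore consider (H3) for $\tau_k>0$.

## 3. Main Results

**Assumption 3.1** (Score error along the oracle sampler). Each $e_k$ is $L_k$-Lipschitz, and $\|e_k(x_k)\|_2\le\varepsilon_k$.

The original proofs use this inequality, although $x_k$ generally does not have law $p_{\tau_k}$. Example 4.1 shows that the distinction matters. Our results also apply under the printed assumption, with a larger $\varepsilon_k$: coupling $x_k$ with a sample of $p_{\tau_k}$ gives

$$
\|e_k(x_k)\|_2\le\|e_k\|_{L^2(p_{\tau_k})}+L_kW_2\big(\mathcal L(x_k),p_{\tau_k}\big).
$$

Assumption 3.1 is in force throughout this section. Monotonicity of the profiles is not needed.

**Definition 3.2** (Slopes, defects and gains). The map $F_k$ has *slope* $a_k\ge0$ and *defect* $b_k:\mathbb R^d\to[0,\infty)$ if

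$$
|F_k(y)-F_k(x)|\le a_k|y-x|+\beta_kb_k(x)\qquad\text{for all }x,y. \tag{1}
$$

Given these, put

$$
g_i=\beta_i\prod_{j>i}(a_j+\beta_jL_j),\qquad B=\sum_ig_i\|b_i(x_i)\|_4,\qquad \mathcal E=\Big(\sum_i\beta_i\varepsilon_i^2\Big)^{1/2}.
$$

**Lemma 3.3** (Error accumulation). *If (1) holds for every $k$, then*

$$
W\le\sum_ig_i\varepsilon_i+\min\Big\{B,\ \big(B+2\|x_K\|_4\big)\sqrt{\mathcal E}\Big\}.
$$

Only moments of the oracle sampler appear. They are easy to bound when the true score grows at most linearly.

**Lemma 3.4** (Linear growth). *Suppose $|s_k(x)|\le\Lambda_k(|x|+R)$ for some constants $\Lambda_k,R\ge0$. Suppose also that (1) holds with $a_k\le\alpha_k+\beta_k\Lambda_k$ and $b_k(x)=2\Lambda_k(|x|+R)$. Then*

$$
W\le\sum_ig_i\varepsilon_i+D\sqrt{\mathcal E}, \tag{2}
$$

*where, with $v=2e^{2T}$ for VP and $v=4T$ for VE,*

$$
D=2\rho\,\Gamma\Big(1+\sum_k\beta_k\Lambda_k\Big),\qquad \rho=R+\sqrt{(d+2)v},\qquad \Gamma=\prod_k(\alpha_k+\beta_k\Lambda_k+\beta_kL_k).
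$$

Table 1 lists the three applications. All proofs for this section are in Appendix A.

*Table 1. Slopes and outcomes under Assumption 3.1.*

| Data | Slope $a_k$ | Outcome |
|---|---|---|
| Gaussian | $\Vert\alpha_kI-\beta_k\Sigma(\tau_k)^{-1}\Vert_{\rm op}$ | (H1) unchanged |
| Mixture | $\max_m\Vert\alpha_kI-\beta_k\Sigma_m(\tau_k)^{-1}\Vert_{\rm op}$ | (H2) with a non-absolute $C$ |
| General | $\alpha_k+\beta_k\sigma_k^{-2}$ | (H3) with $d$ replaced by $1$, and a remainder added to the bound on $W$ |

### 3.1. Gaussian Distribution

**Theorem 3.5** (Gaussian bound). *If $p_0$ is Gaussian and $H_j=-\Sigma(\tau_j)^{-1}$, then $W\le\sum_ig_i(H)\varepsilon_i$. In particular, (H1) holds.*

### 3.2. Gaussian Mixtures

**Theorem 3.6** (Mixture bound). *Let $p_0$ be a finite Gaussian mixture. Take $\Lambda_k$ as in (H2) and $R=\max_m|\mu_m(0)|$.*

*(a) Inequality (2) holds with $a_k=\max_m\|\alpha_kI-\beta_k\Sigma_m(\tau_k)^{-1}\|_{\rm op}$.*

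*(b) Let $K\ge2$, and let $\kappa$ be an upper bound for all of*

$$
T,\quad S_0,\quad L_k,\quad \Lambda_k,\quad \Lambda_k^{-1},\quad R^2/d,\quad (T-\max_kh_k)^{-1}.
$$

*Then (H2) holds with $C$ depending only on $\kappa$. For $K=1$ it holds with $C=0$.*

*Remark 3.7.* Every instance with $K\ge2$ has a finite $\kappa$. Given $\kappa$, the constant does not depend on $K$, on $d$, on the weights or on the number of components. The original proof does not produce an absolute constant either, since it absorbs products of growth factors into $C$. In (b), the last term of (H2) alone bounds $W^2$, so the stepwise information is in (a). When the components share a covariance, the gains in (a) equal the original surrogate gains.

*Remark 3.8.* The Lipschitz recursion alone cannot give this theorem. Consider the equal mixture of $\mathcal N(0,\mathrm{diag}(1,2))$ and $\mathcal N(0,\mathrm{diag}(2,1))$. At $(u,u)$, the Hessian of its log-density is a constant matrix plus a rank-one matrix of norm $u^2/8$. Its score is therefore not globally Lipschitz, contrary to Lemma B.3 of He et al.

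### 3.3. General Distributions

**Theorem 3.9** (General bound). *Let $p_0$ be any probability law and let all $\tau_k>0$. Choose $r$ with $\mathbb P(|X_0|\le r)\ge\frac12$. Then, with $H_j=\sigma_j^{-2}I$,*

$$
W\le\sum_ig_i(H)\varepsilon_i+D\sqrt{\mathcal E}\le\Big(K\sum_ig_i(H)^2\varepsilon_i^2\Big)^{1/2}+D\sqrt{\mathcal E},
$$

*where $D$ is computed with $\Lambda_k=\sigma_k^{-2}$ and $R=r+2\sigma(T)$. If in addition each $s_k$ is $d\sigma_k^{-2}$-Lipschitz, then (H3) holds with no remainder.*

### 3.4. Extension to PF-ODE

The bound $W\le\sum_ig_i\varepsilon_i+B$ does not use the noise. It therefore also holds for the probability-flow samplers, in which $\nu_k=0$ and $\beta_k$ is halved. So do Theorem 3.5 and the last assertion of Theorem 3.9. We do not claim the bounds involving $\mathcal E$ for these samplers.

## 4. Counterexamples

All three examples use the VE sampler with $d=1$. Their profiles $L_k$ and $\varepsilon_k$ are constant, hence monotone.

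**Example 4.1** (The printed assumption is insufficient). Let $T=\frac12$ and $p_0=\mathcal N(\mu,1)$, with any steps and either grid. Take $e_0(x)=e^{-x^2}$, $e_k=0$ for $k\ge1$, and $L_k=1$. The scores are affine, so

$$
y_K-x_K=A\,e^{-x_0^2},\qquad A=\beta_0\prod_{j\ge1}\Big(1-\frac{\beta_j}{1+2\tau_j}\Big)>0 .
$$

Comparing means gives $W\ge A/\sqrt3$ for every $\mu$. The printed assumption allows $\varepsilon_k=\|e_0\|_{L^2(p_{\tau_0})}$, which tends to $0$ as $\mu\to\infty$. Nothing else on the right sides of (H1)–(H3) depends on $\mu$. Under that assumption, therefore, (H1) and (H2) fail on both grids, and (H3) fails on the usual grid.

The next two examples have constant errors. They satisfy both the printed assumption and Assumption 3.1, with $L_k=0$.

**Example 4.2** (The constant in (H2) must depend on $S_0$). Keep the same data and take $e_k\equiv\varepsilon>0$. Then $y_K-x_K=\varepsilon\sum_ig_i$, with the Gaussian gains $g_i$, so the first bound of Theorem 3.5 is an equality. For $K\ge2$, $W^2$ exceeds the first term of (H2) by $2\varepsilon^2\sum_{i<j}g_ig_j$. The second term of (H2) is linear in $\varepsilon$, so any fixed $C$ fails for large $\varepsilon$.

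**Example 4.3** (A small error moves mass between modes). Fix $\ell\ge1$ and $\eta,\delta\in(0,1)$. On the usual grid take $K=2$ and

$$
\beta_0=\ell^2(1-\delta),\qquad\beta_1=\ell^2\delta,\qquad e_k\equiv\eta/\ell,\qquad p_0=\tfrac12\mathcal N(-\ell,\ell^2\delta^2)+\tfrac12\mathcal N(\ell,\ell^2\delta^2).
$$

With $\theta_0=1+\delta^2$ and $\theta_1=\delta+\delta^2$, the scores satisfy $\ell s_k(\ell u)=(\tanh(u/\theta_k)-u)/\theta_k$. Thus $Y_k=y_k/\ell$ obeys $Y_0\sim\mathcal N(0,1)$ and

$$
\begin{aligned}
Y_1&=Y_0+\frac{1-\delta}{\theta_0}\big(\tanh(Y_0/\theta_0)-Y_0\big)+(1-\delta)\eta+\sqrt{1-\delta}\,z_0,\\
Y_2&=\frac{\delta Y_1+\tanh(Y_1/\theta_1)}{1+\delta}+\delta\eta+\sqrt\delta\,z_1 .
\end{aligned}
$$

Let $\zeta=\tanh Y_0+z_0$. As $\delta\to0$, we have $Y_2\to\operatorname{sign}(\zeta+\eta)$ almost surely, and in $L^2$ by dominated convergence. The oracle sampler is the case $\eta=0$. On $[-1,0]$ the density of $\zeta$ is at least $e^{-2}/\sqrt{2\pi}>1/20$. Hence

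$$
\lim_{\delta\to0}W^2=4\ell^2\,\mathbb P(-\eta<\zeta<0)>\ell^2\eta/5. \tag{3}
$$

In both (H2) and (H3), $g_0\le2\beta_0$ and $g_1=\beta_1$, so $K\sum_ig_i^2\varepsilon_i^2\le8\ell^2\eta^2$. The last term of (H2) is at most $3C\ell\eta$. Comparing with (3) gives three conclusions.

- Inequality (H3) fails for $\eta\le1/40$ and small $\delta$. Letting $\eta\to0$ shows that no extra factor depending only on $K$ and $d$ repairs it.
- For $\eta=1/80$, (H2) forces $C\ge\ell/30$. So $C$ cannot be absolute, even when $S_0\le1$ and the first term is multiplied by $K$.
- In Theorem 3.9 we may take $r=2\ell$, which gives $D\le155\ell$ and $\mathcal E=\eta$. The remainder $D\sqrt{\mathcal E}$ is thus sharp up to an absolute factor on this family as $\delta\to0$.

The example also locates the gap in the original arguments. They use first moments of Hessian norms to bound second moments of products involving those Hessians. Here the Hessian is very large on a very short interval, and its first moment does not control its square.

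## 5. Conclusion

The three bounds of He et al. (2026) cannot be proved as printed. Corrected versions follow from a scalar recursion and an entropy estimate, with no control of the Hessian. For multimodal data, the term of $W^2$ that is linear in the score error reflects mass moving between modes.

**Future Work.** We have not shown that every parameter in $C$ and $D$ is needed. In particular, the dependence on $T-\max_kh_k$ in Theorem 3.6(b), and on $r$ in Theorem 3.9, may be removable. We have also not treated the separation and small-time refinements of He et al. (their Theorem 3.11 and Corollary 3.14).

## A. Proof of Main Results

The individual tools are known, and each is derived where it is used. The entropy bound is the discrete form of the Girsanov argument of Chen et al. (2023). Inequality (5) is of the type used by Marton (1996), and the coupling in (6) is that of Villani (2009, Theorem 6.15). The Jensen estimate for the score goes back to Jiang and Zhang (2009); see Polyanskiy and Wu (2016) for linear growth of smoothed scores. What we add is their combination through condition (1).

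*Proof of Lemma 3.3.* The noises cancel, so (1) and the Lipschitz bound on $e_k$ give

$$
|y_{k+1}-x_{k+1}|\le(a_k+\beta_kL_k)|y_k-x_k|+\beta_k|e_k(x_k)|+\beta_kb_k(x_k).
$$

Iterating from $y_0=x_0$,

$$
|y_K-x_K|\le V+U,\qquad V=\sum_ig_i|e_i(x_i)|,\qquad U=\sum_ig_ib_i(x_i). \tag{4}
$$

Minkowski's inequality gives $\|V\|_2\le\sum_ig_i\varepsilon_i$ and $\|U\|_2\le\|U\|_4\le B$. This proves the first bound.

For the second, let $p$ and $q$ be the densities of $x_K$ and $y_K$, which are positive. Put $w=|p-q|/\max(p,q)\in[0,1]$. Taylor's theorem for $u\log u$, whose second derivative is $1/u$, gives

$$
p\log(p/q)-p+q\ge\tfrac12w^2\max(p,q).
$$

From a common state $x$, the two samplers take Gaussian steps with covariance $\nu_k^2I$ and means differing by $\beta_ke_k(x)$. Data processing and the chain rule for relative entropy therefore yield

$$
\int w^2\max(p,q)\le2\,\mathrm{KL}(p\,\|\,q)\le\sum_k\frac{\beta_k^2}{\nu_k^2}\|e_k(x_k)\|_2^2\le\mathcal E^2. \tag{5}
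$$

In particular, $\|w(x_K)\|_2$ and $\|w(y_K)\|_2$ are at most $\mathcal E$.

Leave the common mass $\min(p,q)$ in place, and couple the remainders $(p-q)_+\le wp$ and $(q-p)_+\le wq$ in any way. By $|x-y|\le|x|+|y|$ and Minkowski's inequality,

$$
W\le\big\|x_K\sqrt{w(x_K)}\big\|_2+\big\|y_K\sqrt{w(y_K)}\big\|_2. \tag{6}
$$

The right side depends only on the two marginal laws, so we may insert $|y_K|\le V+U+|x_K|$ from (4). Use $w\le1$ for the term containing $V$. For the other terms use Hölder's inequality $\|Z\sqrt w\|_2\le\|Z\|_4\|w\|_2^{1/2}$. This gives

$$
W\le\|V\|_2+\big(\|U\|_4+2\|x_K\|_4\big)\sqrt{\mathcal E}.\qquad\square
$$

*Proof of Lemma 3.4.* Let $u_0=x_0$ and $u_{k+1}=\alpha_ku_k+\nu_kz_k$. Each $u_k$ is a centered isotropic Gaussian. Its coordinate variance is at most $2T+2T$ for VE. For VP, one plus that variance starts at $2$ and is multiplied by $e^{2h_k}$ at step $k$. In both cases the variance is at most $v$. Since $\mathbb E|z_0|^4=d(d+2)$, we get $\|u_k\|_4+R\le\rho$.

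Put $m_k=\|x_k-u_k\|_4+\rho$, so that $m_0=\rho$ and $\|x_k\|_4+R\le m_k$. From $x_{k+1}-u_{k+1}=\alpha_k(x_k-u_k)+\beta_ks_k(x_k)$ and $\alpha_k\ge1$,

$$
m_{k+1}\le(\alpha_k+\beta_k\Lambda_k)m_k .
$$

Hence $\|x_K\|_4\le\rho\Gamma$ and $g_i\|b_i(x_i)\|_4\le2g_i\Lambda_im_i\le2\rho\Gamma\beta_i\Lambda_i$. Summing gives $B+2\|x_K\|_4\le D$, and Lemma 3.3 applies. $\square$

*Proof of Theorem 3.5.* The map $F_k$ is affine with linear part $\alpha_kI+\beta_kH_k$. Apply Lemma 3.3 with $b_k=0$. Cauchy–Schwarz then gives (H1). $\square$

*Proof of Theorem 3.6.* (a) Fix $k$ and suppress it. The score is $s(x)=\sum_m\gamma_m(x)f_m(x)$, where $\gamma_m(x)$ are the posterior weights and $f_m(x)=\Sigma_m^{-1}(\mu_m-x)$. Each $f_m(x)$, and hence $s(x)$, has norm at most $\Lambda(|x|+R)$. Since $f_m(y)=f_m(x)-\Sigma_m^{-1}(y-x)$,

$$
F(y)-F(x)=\sum_m\gamma_m(y)\Big[(\alpha I-\beta\Sigma_m^{-1})(y-x)+\beta\big(f_m(x)-s(x)\big)\Big].
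$$

This gives (1) with the stated slope, which is at most $\alpha+\beta\Lambda$, and with defect $2\Lambda(|x|+R)$. Apply Lemma 3.4.

(b) For $K=1$ we have $y_1-x_1=\beta_0e_0(x_0)$, so $W\le\beta_0\varepsilon_0$.

For $K\ge2$, let $\lesssim$ hide factors depending only on $\kappa$. We have $\sum_k\beta_k\le2(e^T-1)\lesssim1$ and $\Gamma\le\exp(T+2\kappa\sum_k\beta_k)\lesssim1$. It follows that $\sum_ig_i\varepsilon_i\lesssim S_0$, $\mathcal E\lesssim S_0$ and $D^2\lesssim d+2$. As $S_0\le\kappa$, part (a) gives $W^2\lesssim(d+2)S_0$. Finally, $\beta_k\ge2h_k$ implies

$$
\sum_{i<j}\beta_i\beta_j\Lambda_j\ge\frac2\kappa\sum_ih_i(T-h_i)\ge\frac2\kappa\,T\,(T-\max_kh_k)\ge\frac2{\kappa^3}.
$$

So the last term of (H2) bounds $W^2$ for a suitable $C=C(\kappa)$. $\square$

*Proof of Theorem 3.9.* Fix $k$ and $x$, and suppress $k$. Put $\xi=(c(\tau)X_0-x)/\sigma$ and $\omega=e^{-|\xi|^2/2}$. The density $p_\tau(x)$ is a constant multiple of $\mathbb E\omega$, so $\sigma s(x)=\mathbb E[\xi\omega]/\mathbb E\omega$. Apply Jensen's inequality to the convex function $e^{|\cdot|^2/2}$ under the weights $\omega/\mathbb E\omega$:

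$$
e^{\sigma^2|s(x)|^2/2}\le\frac1{\mathbb E\omega}\le2\,e^{(|x|+r)^2/(2\sigma^2)} .
$$

The last step restricts the expectation to $\{|X_0|\le r\}$. Taking logarithms gives $\sigma^2|s(x)|\le|x|+r+\sigma\sqrt{2\log2}$, and thus $|s(x)|\le\Lambda(|x|+R)$. Using $|y|\le|y-x|+|x|$, we obtain

$$
|F(y)-F(x)|\le\alpha|y-x|+\beta|s(y)|+\beta|s(x)|\le(\alpha+\beta\Lambda)|y-x|+2\beta\Lambda(|x|+R).
$$

Lemma 3.4 and Cauchy–Schwarz give the two stated inequalities.

If each $s_k$ is $d\sigma_k^{-2}$-Lipschitz, then (1) holds with $a_k=\alpha_k+d\beta_k\sigma_k^{-2}$ and $b_k=0$. Lemma 3.3 and Cauchy–Schwarz then give (H3). $\square$
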